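# Minimax Row-Space Estimation from Sparse Semi-Random Noisy and One-Bit Entries

Claude

*Autonomous unpublished manuscript*

## Abstract

We study estimation of the row space of an $n\times d$ matrix of fixed rank $r$ in the *semi-random model*. Each entry is sampled with probability $p=k/d$, and an adversary who cannot see the noise then reveals further entries. We assume that $n\ge d$, that $k\le 1$, that the matrix is incoherent and well conditioned, and that the noise is comparable to the entries. Under uniform sampling, about $d/k^2$ rows are known to suffice for every fixed rank.

We show that the adversary changes this exponent, and that the new exponent depends on the observation model. Up to logarithmic factors, the minimax error on the worst column is $\min\{1,\,d/(\sqrt n\,k^m)\}$. Here $m=r+1$ for Gaussian noise of known variance, and $m=2r+1$ for one-bit observations with uniform dither. The minimax Frobenius error is $\sqrt{d/n}\,k^{-m}$, up to logarithmic factors, once $n\ge\min\{d^2k^{-2m},dk^{2-3m}\}$. It is bounded away from zero when $n\ll k^{-2m}$. The lower bounds hold for all estimators, even against a non-adaptive adversary. The matching estimator tolerates an adaptive adversary but uses exhaustive search.

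## 1 INTRODUCTION

We consider a rank-$r$ matrix $M\in\mathbb R^{n\times d}$ whose entries are observed through a noisy channel on a set $\Omega$. In the semi-random model of Cheng and Ge (2018), $\Omega$ consists of a uniform sample of rate $p$ together with entries chosen by an adversary.

Gao, Chen and Cheng (2026) give recovery guarantees in this model by reweighting the sample. Their sampling rate exceeds that of the uniform model by a factor $\mathrm{poly}(r,\log n)$, and it is the same for noisy and one-bit data. They write the rate in terms of the larger dimension, and their analysis treats the two dimensions as comparable (see their Appendix C.2).

Suppose instead that $M$ is tall, as when users far outnumber items. If the expected number $k=pd$ of sampled entries per row is small, most rows are empty and $M$ cannot be completed. Its row space can still be learned from a uniform sample, from about $d/k^2$ rows (Cai et al., 2021). This holds in both of the following observation models.

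**Noisy Observations.** For $(i,j)\in\Omega$ we see $Y_{ij}=M_{ij}+N_{ij}$, where the $N_{ij}\sim\mathcal N(0,\tau^2)$ are independent and $\tau>0$ is a known constant.

**One-Bit Observations.** We see $Y_{ij}=\operatorname{sign}(M_{ij}+N_{ij})$, where the dither $N_{ij}$ is independent and uniform on $[-\tau,\tau]$. We take $|M_{ij}|\le1<\tau$, so that
$$\Pr[Y_{ij}=y]=\tfrac12(1+yM_{ij}/\tau),\qquad y=\pm1.\tag{1}$$

Our question is how far the agreement between uniform and semi-random sampling extends:

*Can any method estimate the row space of a tall matrix from semi-random noisy or one-bit entries as accurately as from uniform ones?*

### 1.1 Our Contributions

No method can, and we determine the loss. Let $P$ be the projector onto the row space. We measure an estimate by its Frobenius error $\|\hat P-P\|_F$ and by its worst-column error $\sqrt d\,\|\hat P-P\|_{2\to\infty}$.

**Theorem 1** (Informal, see Corollaries 1 and 2). *Fix the rank, incoherence, conditioning and noise level, and let $k\le1$. Up to logarithmic factors, the errors are as follows.*

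| Sampling and observations | Worst-column error | Frobenius error |
|---|---|---|
| Uniform, either model (upper bounds of Cai et al., for $n\gtrsim dk^{-2}\log^4n$) | $\sqrt{d/n}\,k^{-1}+1/d$ | $\sqrt{d/n}\,k^{-1}+1/d$ |
| Semi-random, Gaussian (minimax) | $\min\{1,\,d\,n^{-1/2}k^{-(r+1)}\}$ | $\sqrt{d/n}\,k^{-(r+1)}$ |
| Semi-random, one-bit model (1) (minimax) | $\min\{1,\,d\,n^{-1/2}k^{-(2r+1)}\}$ | $\sqrt{d/n}\,k^{-(2r+1)}$ |

*The two semi-random Frobenius rates are always upper bounds. They are tight for $n\ge\min\{d^2k^{-2m},dk^{2-3m}\}$, with $m=r+1$ and $m=2r+1$ respectively.*

For example, let $r=2$ and $n=d^3$. Uniform sampling gives vanishing worst-column error at $k\approx d^{-1}$. The semi-random thresholds are $k\approx d^{-1/6}$ for Gaussian noise and $k\approx d^{-1/10}$ for one bit.

- **A limit on all preprocessing.** The lower bounds are information-theoretic, so they apply to every reweighting and every objective. They also concern more than single columns: small constant Frobenius error requires $n\gtrsim k^{-2m}$.
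- **A separation between noisy and one-bit data.** Quantization raises the number of rows needed for a given worst-column error by a factor of about $k^{-2r}$. A second dithered bit per entry removes this factor (Corollary 3).
- **One estimator for many channels.** The upper bound needs only light-tailed unbiased estimates of the entries and, for the smaller exponent, of their squares.

### 1.2 Technical Overview

**Masking.** The adversary can choose which rows receive a given pattern of columns. It therefore controls the distribution of the latent row vector on that pattern. For patterns with fewer than $m$ columns, it can make two different row spaces produce exactly the same data. Bits reveal only multilinear moments, which lets masking continue up to size $2r$.

**Dilution.** Larger patterns are informative, but they occur in only about a $k^m$ fraction of rows. The adversary reveals the same patterns in a constant fraction of rows that are identically zero. The divergence per row then falls to $k^{2m}$, or to $k^{2m}/d^2$ if a single column is targeted.

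**Estimation.** We test a candidate subspace against a competitor by multiplying two linear forms in the entries of a row. The first vanishes on the candidate. The second makes the product a square on the competitor. Added rows therefore cannot cancel the evidence in the uniform sample. Keeping at most $r$ such products per row controls the variance.

### 1.3 Related Work

**One-Sided Matrix Completion.** Cai et al. (2021, Theorem 1) prove the uniform rates above, together with lower bounds. Cao et al. (2023) use two entries per row, and Zhang et al. (2026) treat independent sampling with a constant number of entries per row on average. In these works the pattern is independent of the matrix.

**Semi-Random Model.** Cheng and Ge (2018), Kelner et al. (2024) and Gao et al. (2026) recover the whole matrix, which needs a denser sample than ours. Monotone adversaries are known to shift the threshold for community detection (Moitra et al., 2016), and Larsen et al. (2026) study them in classification. Ma et al. (2024) and Verchand et al. (2026) study estimation when missingness depends on the data values. Our adversary cannot see the noisy values.

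**Identifiability and Testing.** The numbers $r+1$ and $2r+1$ are classical. The first arises in identifying subspaces from incomplete vectors (Pimentel-Alarcón et al., 2016). The second arises in the condition of Anderson and Rubin (1956) for factor analysis. We show that they are the exponents of the semi-random minimax rate. Our products of linear forms adapt instrumental variables for factor models (Madansky, 1964). The estimator also uses pairwise tests in the manner of Le Cam and Birgé (Birgé, 1983), and barycentric spanners (Awerbuch and Kleinberg, 2008).

## 2 PRELIMINARIES

### 2.1 Notation

For a matrix $V$, we write $V_j$ for row $j$, $V_S$ for the rows in $S$, and $\|V\|_{2\to\infty}$ for the largest row norm. The projector onto its column space is $P_V$. The mass of a measure $\theta$ is $|\theta|$, and $R\theta$ is its image under a linear map $R$.

Positive constants $c,C,d_0$ depend only on the channel and on the parameters $r,\beta,\gamma$ below. Throughout, $n\ge d\ge d_0$ and $0<k=pd\le1$. We put
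$$\eta_m=\sqrt{d/n}\;k^{-m}.$$

### 2.2 Semi-Random Row-Space Estimation

Let $\mathcal M$ be the set of rank-$r$ matrices $M\in[-1,1]^{n\times d}$ that satisfy $\sigma_r(M)\ge\gamma\sqrt{nd}$ and are $\beta$-incoherent. The latter means that the left and right singular matrices have squared row norms at most $\beta r/n$ and $\beta r/d$. We assume $\beta\ge\beta_0(r)$ and $\gamma\le\gamma_0(r)$, so that $\mathcal M$ contains our examples.

**Definition 1** (Semi-random observations). A base sample $\Omega_0$ contains each entry independently with probability $p$. An adversary who knows $M$ and $\Omega_0$ chooses $\Omega\supseteq\Omega_0$. The estimator receives $\Omega$ and independent draws $Y_{ij}\sim K_{M_{ij}}$ for $(i,j)\in\Omega$, where $(K_x)_{|x|\le1}$ is a known channel. The adversary is *non-adaptive* if it adds a set fixed before $\Omega_0$ is drawn.

The minimax risks are
$$\mathcal R_F=\inf_{\hat P}\sup\mathbb E\|\hat P-P\|_F,\qquad \mathcal R_\infty=\inf_{\hat P}\sup\mathbb E\,\sqrt d\,\|\hat P-P\|_{2\to\infty},$$
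where the supremum is over $M\in\mathcal M$ and all adversaries. The estimator knows $p,r,\beta,\gamma$.

### 2.3 Conditions on the Channel

Each condition is required uniformly over $x,x'\in[-1,1]$, with $Y\sim K_x$.

**Condition 1** (Unbiased entries). Some $\phi_1(Y)$ has mean $x$ and sub-Gaussian norm at most $C$.

**Condition 2** (Unbiased squares). Some $\phi_2(Y)$ has mean $x^2$ and sub-exponential norm at most $C$.

**Condition 3** (Smoothness). The densities $L_x=dK_x/dK_0$ exist and satisfy $\|L_x-L_{x'}\|_{L^2(K_0)}\le C|x-x'|$.

For a vector $x\in[-1,1]^S$, let $L_x$ be the product density. Under Condition 3, changing one coordinate at a time gives the following bounds in $L^2(K_0^{\otimes S})$:
$$\|L_x\|\le C^{|S|},\qquad \|L_x-L_{x'}\|\le C^{|S|}\|x-x'\|_\infty.\tag{2}$$
Channel (1) satisfies Condition 3, since $L_x(y)=1+xy/\tau$.

## 3 OUR RESULTS

### 3.1 Dilution and Masking

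A hypothesis $b$ specifies a matrix $V^b\in\mathbb R^{d\times r}$ with rows in the unit ball. It also specifies finitely supported measures $\theta^b_A$ on the unit ball of $\mathbb R^r$, one for each $A\subseteq[d]$. We call a family of hypotheses *admissible* if the masses $|\theta_A^b|$ do not depend on $b$ and $\sum_Ap^{|A|}|\theta^b_A|\le3/4$.

To generate an instance, draw independent pairs $(A_i,u_i)$ for $i\in[n]$. On the event $A_i=A$, the vector $u_i$ has the sub-probability law
$$p^{|A|}\theta^b_A+z_A\delta_0.$$
Here $\delta_0$ is the point mass at zero, and the weights $z_A\ge0$ bring the total mass to one. Row $i$ of $M$ is $V^bu_i$, and the adversary reveals its entries in $A_i$. This adversary is non-adaptive. Define
$$\nu^b_S=\sum_{A\subseteq S}\int L_{V^b_Su}\,d\theta^b_A(u).$$

**Lemma 1** (Dilution). *Consider an admissible family with $\|\nu^b_S-\nu_S^{b'}\|\le\xi_S$ for all $b,b',S$. Let $\Xi=\sum_Sp^{|S|}\xi_S>0$. There are weights $z_A$, independent of $b$, for which the laws of the data under any two hypotheses have Kullback–Leibler divergence at most $4n\Xi^2$.*

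*Proof.* Put $z_A=p^{|A|}\xi_A/(4\Xi)$ and add the remaining mass to $z_\emptyset$. A row with added set $A$ has observed set $S\supseteq A$ with probability $p^{|S\setminus A|}(1-p)^{d-|S|}$. The density of one row's data on pattern $S$ is therefore
$$(1-p)^{d-|S|}\big(p^{|S|}\nu^b_S+\bar z_S\big),\qquad \bar z_S=\sum_{A\subseteq S}p^{|S\setminus A|}z_A\ge z_S.$$
So the $\chi^2$ divergence for one row is at most
$$\sum_{S:\,\xi_S>0}\frac{(p^{|S|}\xi_S)^2}{z_S}=4\Xi^2.$$
The rows are independent, and the Kullback–Leibler divergence is at most the $\chi^2$ divergence. ∎

In every construction, $\theta_\emptyset$ puts mass $1/(2r)$ on each of $\varrho e_1,\dots,\varrho e_r$, where $\varrho=(1+3\sqrt r)^{-2r}$.

Our main family has a set $D$ of $s\le cd$ *special* columns. The other columns are divided as evenly as possible into $r$ types, and a column $j$ of type $l$ has $V_j^b=e_l^\top$. For $\delta\in(0,1]$ and $b\in\{0,1\}^D$, put
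$$V^b_j=\frac{\omega_{b_j}}{2\sqrt r}\mathbf 1^\top\quad(j\in D),\qquad \omega_0=1,\quad\omega_1=1+\delta.\tag{3}$$

**Lemma 2** (Masking). *Let $m=r+1$ and assume Condition 3, or let $m=2r+1$ and assume channel (1). Suppose $s=1$ or $s\le dk^{m-2}$. Then the matrices (3) extend to an admissible family with $\Xi\le C\delta sk^m/d$.*

*Proof.* For $l\in[r]$ and $\lambda\in\mathbb R$, define
$$R_{l,\lambda}u=u+(\lambda-1)\langle\mathbf 1,u\rangle e_l.$$
This map changes only coordinate $l$ and multiplies the sum of the coordinates by $\lambda$.

Call $S$ *maskable* if $|S|<m$ and $S$ contains exactly one special column. Put $\theta^b_S=0$ for all other nonempty $S$. For maskable $S$ we define $\theta^b_S$ by induction on $|S|$, so that it depends only on the bit of that special column. Write $b\in\{0,1\}$ for this bit, and set
$$b'=1-b,\qquad\kappa=\omega_{b'}/\omega_b,\qquad\alpha^b=\sum_{A\subsetneq S}\theta^b_A.$$

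*Case $m=r+1$.* Some type $l$ is absent from $S$. Put $\theta^b_S=R_{l,\kappa}\alpha^{b'}$. Since $V^b_SR_{l,\kappa}=V_S^{b'}$, the image of $\alpha^b+\theta^b_S$ under $V^b_S$ is $V_S^0\alpha^0+V_S^1\alpha^1$. Hence $\nu^0_S=\nu^1_S$.

*Case $m=2r+1$.* The set $S$ has at most $2r-1$ non-special columns, so some type $l$ occurs at most once. Put
$$\theta^b_S=R_{l,-1}\alpha^b+R_{l,\sqrt\kappa}\,\alpha^{b'}+R_{l,-\sqrt\kappa}\,\alpha^{b'}.$$
Fix $u$, let $\zeta=\langle\mathbf 1,u\rangle$, and consider $V_S^bR_{l,\pm\lambda}u$ with a uniform sign. Only two entries can depend on $b$, $\lambda$ or the sign. They are the special entry and, if present, the entry of type $l$:
$$\pm\frac{\omega_b\lambda\zeta}{2\sqrt r}\qquad\text{and}\qquad u_l-\zeta\pm\lambda\zeta.$$
Their means are $0$ and $u_l-\zeta$, and their product has mean $\omega_b\lambda^2\zeta^2/(2\sqrt r)$.

For channel (1), $L_x$ is affine in each coordinate of $x$. Its sum over the two signs is therefore a function $F(u,\omega_b\lambda^2)$ with no other dependence on $b$ or $\lambda$. Since $\omega_b\kappa=\omega_{b'}$,
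$$\nu^b_S=\int F(u,\omega_b)\,d\alpha^b+\int F(u,\omega_{b'})\,d\alpha^{b'}.$$
Again $\nu_S^0=\nu_S^1$.

*Admissibility.* The induction has at most $2r$ levels, and each map used has norm at most $1+3\sqrt r$. So all atoms stay in the unit ball. The masses are independent of $b$ and at most $C$. Every nonempty set with positive mass meets $D$, so
$$\sum_Ap^{|A|}|\theta_A^b|\le\tfrac12+Csp\,e^k\le\tfrac34.$$

*The remaining patterns.* We have $|\kappa-1|\le\delta$. By induction, $\theta^0_A$ and $\theta^1_A$ can therefore be coupled so that paired points are within distance $C\delta$. By (2), we may take $\xi_S=C^{|S|}\delta$ for any $S$. We may take $\xi_S=0$ if $S$ is maskable or misses $D$.

Every other $S$ contains either one special column and at least $m-1$ others, or at least two special columns. Thus
$$\Xi\le C\delta\big(sp\,k^{m-1}+s(s-1)p^2\big)\le C\delta sk^m/d.\qquad∎$$

The next lemma hides a constant change in the whole subspace. Its proof is in Appendix A.

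**Lemma 3** (Masking a distant subspace). *In either setting of Lemma 2, suppose $k\le c$. There is an admissible pair of hypotheses with $(V^b)^\top V^b\succeq c(r)\,dI$, $\|P_{V^0}-P_{V^1}\|_F\ge c$ and $\Xi\le Ck^m$.*

### 3.2 Error Bounds for Semi-Random Row-Space Estimation

**Theorem 2** (Lower bounds). *Let $m=r+1$ and assume Condition 3, or let $m=2r+1$ and assume channel (1). Even if only non-adaptive adversaries are allowed:*

(a) $\mathcal R_\infty\ge c\min\{1,\sqrt d\,\eta_m\}$;

(b) $\mathcal R_F\ge c\min\{\eta_m,\ d^{-1/2}+k^{m/2-1}\}$;

(c) $\mathcal R_F\ge c$ *whenever* $n\le ck^{-2m}$.

*Proof.* **Reduction to testing.** In all our families, $(V^b)^\top V^b\succeq c(r)\,dI$. The choice of $\theta_\emptyset$ and a Chernoff bound give $\sum_iu_iu_i^\top\succeq c(r)\,nI$ with probability at least $7/8$. Both factors have rows in the unit ball. So on this event $M\in\mathcal M$ and $P=P_{V^b}$.

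Consider $H\ge2$ hypotheses whose projectors are pairwise $\Delta$ apart in the chosen loss. Suppose $4n\Xi^2\le\frac1{10}\log H$, and draw $b$ uniformly. By Lemma 1 and Fact 1 (Appendix C), any estimate is at least $\Delta/2$ from $P_{V^b}$ with probability at least $1/4$. With probability at least $1/8$, this happens while $M\in\mathcal M$. By averaging, some fixed matrix in $\mathcal M$ and some fixed added set give expected loss at least $\Delta/16$.

Part (c) now follows from Lemma 3, because $n\le ck^{-2m}$ forces $k$ to be small.

**Separation of the family (3).** Let $E=V^{b'}-V^b$, which is supported on the rows in $D$. Then
$$(P_{V^{b'}}-P_{V^b})V^{b'}=(I-P_{V^b})E.$$
The $D\times D$ block of $P_{V^b}$ has trace at most $Cs/d\le1/2$. Hence the rows in $D$ of the right side have Frobenius norm at least $\|E\|_F/2$. Also $\|V^{b'}\|_2\le\sqrt d$.

If $b$ and $b'$ differ in at least $s/8$ positions, the rows in $D$ of $P_{V^{b'}}-P_{V^b}$ therefore have Frobenius norm at least $c\delta\sqrt{s/d}$. For $s=1$, the worst-column distance is at least $c\delta$.

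**Choice of parameters.** Restrict $b$ to the code in Fact 2. By Lemma 2, the divergence requirement holds if $\delta^2s\le c\,d\eta_m^2$.

Taking $s=1$ and $\delta=\min\{1,c\sqrt d\,\eta_m\}$ proves (a). It also gives
$$\mathcal R_F\ge c\min\{\eta_m,d^{-1/2}\}.\tag{4}$$
Next take $\delta=1$ and $s=\lfloor cd\min\{\eta_m^2,k^{m-2}\}\rfloor$. If $s\ge1$, we obtain $\mathcal R_F\ge c\min\{\eta_m,k^{m/2-1}\}$. If $s=0$, the same bound follows from (4). Together with (4), this proves (b). ∎

The matching upper bound is proved in Appendix B.

**Theorem 3** (Upper bounds). *Let $m=2r+1$ and assume Condition 1, or let $m=r+1$ and assume Conditions 1 and 2. Against adaptive adversaries, a single estimator attains*
$$\mathcal R_F\le C\min\{1,\eta_m\log^4n\},\qquad\mathcal R_\infty\le C\min\{1,\sqrt d\,\eta_m\log^4n\}.$$

## 4 APPLICATIONS TO NOISY AND ONE-BIT OBSERVATIONS

We keep the standing assumptions of Section 2. Here $\approx$ denotes equality up to a factor between $c$ and $C\log^4n$.

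**Corollary 1** (Gaussian noise). *For Gaussian noise of known constant variance,*
$$\mathcal R_\infty\approx\min\Big\{1,\frac{d}{\sqrt n\,k^{r+1}}\Big\}.$$
*If $n\ge\min\{d^2k^{-(2r+2)},dk^{-(3r+1)}\}$, then also $\mathcal R_F\approx\sqrt{d/n}\,k^{-(r+1)}$.*

**Corollary 2** (One bit). *For channel (1),*
$$\mathcal R_\infty\approx\min\Big\{1,\frac{d}{\sqrt n\,k^{2r+1}}\Big\}.$$
*If $n\ge\min\{d^2k^{-(4r+2)},dk^{-(6r+1)}\}$, then also $\mathcal R_F\approx\sqrt{d/n}\,k^{-(2r+1)}$.*

**Corollary 3** (Two bits). *If each revealed entry yields two independent bits from channel (1), the conclusions of Corollary 1 hold.*

*Proof of the corollaries.* For Gaussian noise, take $\phi_1(Y)=Y$ and $\phi_2(Y)=Y^2-\tau^2$. Condition 3 holds because
$$\|L_x-L_{x'}\|^2=e^{x^2/\tau^2}+e^{x'^2/\tau^2}-2e^{xx'/\tau^2}\le C(x-x')^2.$$
For one bit, take $\phi_1(Y)=\tau Y$. For two bits $(Y,Y')$, also take $\phi_2=\tau^2YY'$, as Dirksen et al. (2022) do for covariance estimation. Condition 3 then follows from (2).

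Now apply Theorems 2 and 3. The stated ranges of $n$ ensure that $\eta_m\le d^{-1/2}+k^{m/2-1}$. ∎

**Remark 1.** Fix $\epsilon>0$ and a rank with $(2r+2)\epsilon>1$. By Theorem 2(c), the rate $p=n^{-\epsilon}/d$ leaves constant Frobenius error for every channel satisfying Condition 3. This includes the probit and logistic links. Thus, even for the row space alone, the sampling rate $1/\min(n,d)$ cannot be lowered by a power of $n$ that works for all ranks. This does not conflict with the guarantees of Gao et al. (2026) for comparable dimensions.

**Remark 2.** We do not determine $\mathcal R_F$ for all $n$. For small constant Frobenius error, our bounds place the required number of rows between $k^{-2m}$ and $dk^{-2m}$, up to logarithmic factors. For the probit and logistic links we prove only lower bounds. We also leave open whether a polynomial-time estimator attains the rates of Theorem 3.

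## A Proof of Lemma 3

**Case $m=r+1$.** Use (3) with $s=\lfloor cd\rfloor$, $\delta=1$ and the two constant bit strings. All special columns now share one bit. Every set of size at most $r$ that meets $D$ misses some type, so the first construction in Lemma 2 applies to all such sets. The family is admissible as before, and $\nu_S^0=\nu_S^1$ for $|S|\le r$. By (2),
$$\Xi\le\sum_{|S|\ge m}(Cp)^{|S|}\le Ck^m.\tag{5}$$
The separation of the projectors was computed in the proof of Theorem 2.

**Case $m=2r+1$.** Give the columns labels $q_j\in[2r]$, as evenly as possible. For $b\in\{0,1\}$, define
$$V_j^b=\frac1{\sqrt r}\Big(\frac1{l+q_j}\Big)_{l\in[2r],\ l\equiv b\ (\mathrm{mod}\ 2)}.$$
The Cauchy matrix $(1/(l+q))_{l,q\in[2r]}$ is invertible. So the $d\times2r$ matrix $[V^0,V^1]$ has least singular value at least $c(r)\sqrt d$. This gives both the conditioning and the separation.

*Matching covariances.* For $1\le|S|\le2r$, define the positive diagonal matrices
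$$\Sigma^b_S=\operatorname{diag}\Big(\binom{2r-1}{l-1}\prod_{j\in S}(l+q_j)\Big)_{l\equiv b}.$$
For distinct $j,j'\in S$, the $(j,j')$ entry of $V^0\Sigma^0_S(V^0)^\top-V^1\Sigma^1_S(V^1)^\top$ is
$$\frac1r\sum_{l=1}^{2r}(-1)^l\binom{2r-1}{l-1}\prod_{j''\in S\setminus\{j,j'\}}(l+q_{j''}).$$
This is a finite difference of order $2r-1$ of a polynomial of degree at most $2r-2$, so it is zero.

By Isserlis' formula, the multilinear moments of a centered Gaussian vector depend only on its off-diagonal covariances. Hence, for $u\sim\mathcal N(0,\epsilon\Sigma_S^b)$, the multilinear moments of $V_S^bu$ do not depend on $b$.

*Passing to bounded positive measures.* Let $\mu^b_S$ be the product Gauss–Hermite quadrature for this Gaussian, with $2r+1$ nodes per coordinate. Its weights are positive, and it is exact for polynomials of degree at most $2r$. Only $C(r)$ different matrices $\Sigma_S^b$ occur, so a constant $\epsilon>0$ places all nodes in the unit ball.

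Proceed by induction on $|S|$, with $\alpha^b=\sum_{A\subsetneq S}\theta_A^b$. Give each node the integral under $\alpha^b$ of its tensor Lagrange polynomial. This defines a signed measure $\tilde\alpha^b$ on the nodes. Its weights are at most $C|\alpha^b|$ in absolute value, and it agrees with $\alpha^b$ on polynomials of degree at most $2r$. For a large constant $C'$, the measure
$$\theta^b_S=C'|\alpha^b|\,\mu^b_S-\tilde\alpha^b$$
is nonnegative. By induction, its mass is bounded and independent of $b$.

On polynomials of degree at most $2r$, the measure $\alpha^b+\theta_S^b$ agrees with $C'|\alpha^b|\,\mathcal N(0,\epsilon\Sigma^b_S)$. Since $L_x$ is multilinear, $\nu^0_S=\nu^1_S$.

Put $\theta^b_S=0$ for $|S|>2r$. Then $\sum_Ap^{|A|}|\theta_A^b|\le1/2+Ck\le3/4$, and (5) holds. ∎

## B Proof of Theorem 3

Let $B=\sqrt{\beta r}$ and
$$\mathcal V=\{V\in\mathbb R^{d\times r}:V^\top V=dI,\ \|V\|_{2\to\infty}\le B\}.$$
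Row $i$ of $M$ can be written as $Vu_i$, where $V\in\mathcal V$, $\|u_i\|\le1$ and $\sum_iu_iu_i^\top\succeq\gamma^2nI$. This representation is unique up to a common orthogonal transformation.

Let $\operatorname{dist}(W,V)=\min_O\|W-VO\|_F$, where $O$ ranges over orthogonal matrices. Writing both sides in terms of principal angles gives
$$\operatorname{dist}(W,V)^2\le2\|(I-P_W)V\|_F^2=d\|P_W-P_V\|_F^2\le2\operatorname{dist}(W,V)^2.\tag{6}$$

Our estimate will lie in $\mathcal V$, so both losses are at most $C$. We may assume $d\log n\le n$, since otherwise the theorem is trivial. Let $\mathcal T$ be the set of powers of two in $[1/n,1]$.

### B.1 Probes

A *probe* is a triple $(I,j,J)$ with $I\subset[d]$, $|I|=r$ and $j\notin I$. If $m=2r+1$, then $J$ is an $r$-set disjoint from $I\cup\{j\}$. If $m=r+1$, then $J=I$ or $J=\emptyset$. In both cases the *support* $I\cup\{j\}\cup J$ has $m$ elements.

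Given $W,Z\in[-B,B]^{d\times r}$ and $t\in\mathcal T$, a probe defines vectors $f,g\in\mathbb R^d$ and $a,h\in\mathbb R^r$. First,
$$\langle f,x\rangle=\det(W_I)x_j-W_j\operatorname{adj}(W_I)x_I,\qquad a=Z^\top f.$$
If $J=\emptyset$, put $g=f$ and $h=a$. Otherwise put
$$\langle g,x\rangle=\frac{\det(Z_J)\,a^\top\operatorname{adj}(Z_J)x_J}{\max\{\|a\|,t\}},\qquad h=\frac{\det(Z_J)\,a}{\max\{\|a\|,t\}^{1/2}}.$$
For all $u\in\mathbb R^r$,
$$\langle f,Wu\rangle=0,\qquad\langle f,Zu\rangle\langle g,Zu\rangle=\langle h,u\rangle^2.\tag{7}$$
All four vectors have norm at most $C$. If the entries of $W$ and $Z$ change by at most $\varepsilon$, then
$$f\text{ and }g\text{ change by at most }C\varepsilon/t,\qquad h\text{ changes by at most }C\varepsilon/\sqrt t.\tag{8}$$

If the support is observed in row $i$, define
$$\Phi_i(f,g)=\sum_{l\ne l'}f_lg_{l'}\phi_1(Y_{il})\phi_1(Y_{il'})+\sum_lf_lg_l\phi_2(Y_{il}).$$
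When $m=2r+1$, the supports of $f$ and $g$ are disjoint, so $\phi_2$ is not needed. The mean of $\Phi_i(f,g)$ is $\langle f,Vu_i\rangle\langle g,Vu_i\rangle$. It is bilinear in $(f,g)$, with sub-exponential norm at most $C\|f\|\|g\|$.

Let $q(W,t)$ be the fraction of $m$-subsets of $[d]$ that support a probe with $\|h\|\ge c_1\sqrt t$ for the pair $(W,V)$. The next lemma fixes $c_1$.

**Lemma 4** (A separating scale). *There is a constant $c_1>0$ with the following property. Let $\rho\ge d/\sqrt n$ and $W\in\mathcal V$, with $\|W-V\|_F\le2\rho$ and $\operatorname{dist}(W,V)\ge\rho/2$. Then some $t\in\mathcal T$ satisfies*
$$t\le C\rho,\qquad q(W,t)\ge\frac{c\rho^2}{dt^2\log n}.$$

*Proof.* Choose $I$ and then $j\notin I$ uniformly. By Cauchy–Binet, $\mathbb E\det(W_I)^2\ge1$. The determinants are bounded, so $|\det W_I|\ge1/2$ with probability at least $c$. For each such $I$, (6) gives
$$\mathbb E_j\|a\|^2\ge\frac{\det(W_I)^2}d\,\|V-WW_I^{-1}V_I\|_F^2\ge\frac{c\rho^2}d.\tag{9}$$
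Let $G$ be the event that $|\det W_I|\ge1/2$ and $|\det V_J|\ge c$. There are three cases.

*(i) $m=2r+1$.* Choose $J$ uniformly. The rows of $V$ outside $I\cup\{j\}$ have Gram matrix at least $d/2$ times the identity. By Cauchy–Binet again, $|\det V_J|\ge c$ with conditional probability at least $c$.

*(ii) $m=r+1$ and $\rho\le\epsilon_1\sqrt d$, for a small constant $\epsilon_1$.* Take $J=I$. Since $\mathbb E|\det W_I-\det V_I|\le C\rho/\sqrt d$, Markov's inequality gives $\Pr[G]\ge c$. Here $G$ depends only on $I$.

In both cases, (9) shows that $X=\|a\|\mathbf 1_G$ has $\mathbb EX^2\ge c\rho^2/d$. As $X$ is bounded,
$$X^2\le4n^{-2}+C\sum_{t\in\mathcal T}t^2\,\mathbf 1\{X\ge t\}.$$
So some $t$ has $\Pr[X\ge t]\ge c\rho^2/(dt^2\log n)$. On this event $\|h\|\ge c_1\sqrt t$. The support of the random probe is a uniform $m$-set, which gives the bound on $q(W,t)$. Finally $a=(V-W)^\top f$, so $t\le C\rho$.

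*(iii) $m=r+1$ and $\rho>\epsilon_1\sqrt d$.* Take $J=\emptyset$. By (9), $\|h\|=\|a\|\ge c$ with probability at least $c$. Since $\rho\le C\sqrt d$, the choice $t=1$ works. ∎

### B.2 The Base Sample

Assign each row independently and uniformly to one of $\lceil\log_2n\rceil$ batches. Let $c_2=c_1\gamma/8$. Call row $i$ a *witness* for $(W,t)$ if its base sample contains the support of a probe with $|\langle h,u_i\rangle|\ge c_2\sqrt t$ for the pair $(W,V)$. Both this notion and $q(W,t)$ are invariant under a common orthogonal transformation of $W$, $V$ and the $u_i$.

**Lemma 5** (Many witnesses). *With probability at least $1-n^{-2}$, the following holds for all $W\in\mathcal V$ and $t\in\mathcal T$. The number of witnesses in each batch is at least*
$$\frac{cnk^mq(W,t)}{\log n}-Cd\log n.$$

*Proof.* Take an entrywise $n^{-2}$-net of $\mathcal V$ of size $e^{Cd\log n}$. Fix a net point $W'$, a scale $t$ and a batch. Count the rows in the batch whose base sample equals the support of a probe with $|\langle h,u_i\rangle|\ge2c_2\sqrt t$ for $(W',V)$.

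This count $X$ is a sum of independent indicators, so $\Pr[X\le\frac12\mathbb EX-x]\le e^{-x}$. By a union bound, all the counts exceed $\frac12\mathbb EX-Cd\log n$ with the stated probability.

Now let $W$ be within $n^{-2}$ of $W'$. By (8), their vectors $h$ differ by at most $C\sqrt t/n$. So each counted row is a witness for $(W,t)$. Also, at least a fraction $q(W,t)$ of the $m$-sets support a probe with $\|h\|\ge c_1\sqrt t/2$ for $(W',V)$.

For any unit vector $e$, at least $\gamma^2n/2$ rows have $|\langle e,u_i\rangle|\ge\gamma/2$. A row's base sample equals a given $m$-set with probability $p^m(1-p)^{d-m}\ge ck^m/\binom dm$. Therefore $\mathbb EX\ge cnk^mq(W,t)/\log n$. ∎

### B.3 The Tests

Each round of the estimator uses a fresh batch, a center $\tilde V\in\mathcal V$ and a radius $\rho$. Let
$$\mathcal B=\{W\in\mathcal V:\|W-\tilde V\|_F\le\rho\}.$$
Define $[W]_\varepsilon$ by rounding each entry of $W-\tilde V$ toward zero to a multiple of $\varepsilon$, and then adding back $\tilde V$. Its entries remain in $[-B,B]$.

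Fix $W,Z\in\mathcal B$ and $t\in\mathcal T$. Let $\bar h$ denote the vector $h$ computed from $([W]_{\epsilon_2t},[Z]_{\epsilon_2t})$. By (8), a small constant $\epsilon_2$ ensures that
$$\|h-\bar h\|\le c_2\sqrt t/(4r).\tag{10}$$

In each row of the batch, consider all probes whose support is observed. *Select* at most $r$ of them whose vectors $\bar h$ form a basis of maximum volume for the span of all these vectors. Break ties by a fixed rule. By Cramer's rule, every available $\bar h$ is a combination of the selected ones with coefficients in $[-1,1]$.

Let $T_t(W,Z)$ be the sum of $\Phi_i(f,g)$ over the rows of the batch and their selected probes. The vectors $f,g$ are computed from the unrounded pair $(W,Z)$. Let $\bar T_t(W,Z)$ be its mean given $\Omega$, the batches and all earlier observations.

**Lemma 6** (Uniform deviation). *With conditional probability at least $1-n^{-2}$, for all $W,Z\in\mathcal B$ and $t\in\mathcal T$,*
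$$|T_t(W,Z)-\bar T_t(W,Z)|\le\Lambda_t:=C\sqrt n\,(1+\rho/t)\log^{3/2}n.$$

*Proof.* Let $\varepsilon_l=2^{-l}\epsilon_2t$ for $l\ge0$, stopping at the first value below $n^{-3}$. The matrix $[W]_{\varepsilon_l}-\tilde V$ has at most $\min\{\rho^2/\varepsilon_l^2,rd\}$ nonzero entries. So the rounded pair at level $l$ takes at most $e^{CH_l}$ values, where
$$H_l=\min\{1+\rho^2/\varepsilon_l^2,\ d\}\log n\le n.$$
This pair determines all coarser roundings, and hence the selected probes.

Let $T^{(l)}$ use the selected probes, with $f,g$ computed from the pair at level $l$. Put $T^{(-1)}=0$. By (8), $T^{(l)}-T^{(l-1)}$ is a sum of at most $n$ independent terms of sub-exponential norm at most $C\varepsilon_l/t$. Fact 3 and a union bound show that all these increments deviate from their means by at most
$$C(\varepsilon_l/t)\sqrt{nH_l}\le C(1+\rho/t)\sqrt{n\log n}.$$
There are $O(\log n)$ levels.

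It remains to compare $T_t$ with the last level. With probability at least $1-n^{-3}$, all observed values of $\phi_1^2$ and $|\phi_2|$ are at most $C\log n$. By (8), the difference and its mean are then both at most $Cn^{-1}\log n$. ∎

### B.4 The Estimator

Let $\rho_*=C_*\sqrt d\,\eta_m\log^4n$, where $C_*$ is a large constant. Start from any center in $\mathcal V$, with $\rho=2\sqrt{rd}$. While $\rho\ge\rho_*$, repeat the following steps on a fresh batch:

1. Accept $W\in\mathcal B$ if $T_t(W,Z)\le\Lambda_t$ for all $Z\in\mathcal B$ and $t\in\mathcal T$.
2. Move the center to an accepted matrix, if one exists, and halve $\rho$.

Output the projector of the last center. Since $\rho_*\ge d/\sqrt n$, there are enough batches.

With probability at least $1-1/n$, the conclusion of Lemma 5 holds and that of Lemma 6 holds in every round. On this event we show by induction that $\mathcal B$ always contains a representative $V$ of the true factor. This is clear at the start.

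By (7), $\bar T_t(V,Z)=0$ for all $Z$ and $t$, so $V$ is accepted. Now let $W\in\mathcal B$ have $\operatorname{dist}(W,V)\ge\rho/2$, and take $t$ from Lemma 4. By Lemma 5, the number of witnesses in the batch is at least
$$\frac{cnk^m\rho^2}{dt^2\log^2n}-Cd\log n\ge\frac{c'nk^m\rho^2}{dt^2\log^2n}.$$
The inequality uses $\rho\ge\rho_*$, $t\le1$ and $k\le1$.

By (7), every selected probe contributes $\langle h,u_i\rangle^2\ge0$ to $\bar T_t(W,V)$. In a witness row, the witnessing probe is available whatever the adversary adds. By (10) and the choice of basis, some selected probe has $|\langle\bar h,u_i\rangle|\ge3c_2\sqrt t/(4r)$. By (10) again, it has $|\langle h,u_i\rangle|\ge c_2\sqrt t/(2r)$. Hence
$$\bar T_t(W,V)\ge\frac{cnk^m\rho^2}{dt\log^2n}\ge cC_*\sqrt n\,\frac\rho t\,\log^2n>2\Lambda_t,$$
where the last step uses $t\le C\rho$. So $W$ is rejected. Every accepted matrix is therefore within distance $\rho/2$ of the true factor, which completes the induction.

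The final radius is below $\rho_*$, so (6) gives $\|\hat P-P\|_F\le C\eta_m\log^4n$. The worst-column error is at most $\sqrt d$ times this bound. The failure event adds at most $C/n\le C\eta_m$ to either risk. ∎

## C Standard Bounds

**Fact 1** (Pinsker and Fano; see Tsybakov, 2009, Chapter 2). *Suppose $H\ge2$ laws have pairwise Kullback–Leibler divergence at most $\frac1{10}\log H$. Given a draw from a uniformly chosen law, every rule misidentifies that law with probability at least $1/4$.*

**Fact 2** (Gilbert–Varshamov; see Tsybakov, 2009, Lemma 2.9). *For every $s\ge1$, there are at least $\max\{2,2^{s/8}\}$ strings in $\{0,1\}^s$ with pairwise Hamming distance at least $s/8$.* For $s<8$, the two constant strings suffice.

**Fact 3** (Bernstein; see Vershynin, 2018, Theorem 2.8.1). *A sum of at most $n$ independent variables, each of sub-exponential norm at most $K$, deviates from its mean by more than $CK(\sqrt{nx}+x)$ with probability at most $2e^{-x}$.*
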